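\documentclass[12pt,fleqn,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\os}{\overline{s}}

\begin{document}

\title{How much is self-respect worth? Sharp bounds on the gig worker's share in a dynamic principal-agent model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bihary, Cs\'oka, Ker\'enyi and Szimayer model a gig worker who refuses any offer below an exponentially weighted average of his past net payoffs. We determine what self-respect can achieve over all \emph{scalable} acceptance rules, under which an accepted career stays acceptable when all stakes are scaled down. We use their hidden-effort model with quadratic effort cost. The worker starts without an inherited wage demand, and both payoffs are discounted at the same rate. Every scalable rule, however nonlinear or history dependent, is payoff-equivalent to a memoryless risk premium. This gives the exact set of attainable payoffs, in which the worker's largest share of the first-best surplus is one half. Weighted averages of past payoffs, with suitable non-monotone weights, approach the whole Pareto frontier, including one half. Exponential weights yield less than one quarter when the employer is patient and output shares are capped at one. If the surplus is known only up to a factor $H$, the best share that a scalable rule can guarantee is exactly $1/(1+\sqrt{1+\log^2H})$.

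\medskip
\noindent\textbf{Keywords:} Gig economy, Reference dependence, Dynamic contracts, Moral hazard, Reflected Volterra equation, Robust guarantees

\smallskip
\noindent\textbf{JEL Classification:} C61, D86, D91, J41
\end{abstract}

\section{Introduction}

A gig worker faces an employer who can rewrite his contract at any moment. Often his only means of influence is refusal, and his only guide to what he should refuse is his own experience. The employer supplies that experience. She can therefore shape the standard by which her later offers will be judged. How much protection can such a standard give?

\citet{bcks} introduce a model in which this question can be asked precisely. As in \citet{hm} and \citet{sannikov}, the effort of a worker (the agent, he) determines the drift of a Brownian output. An employer (the principal, she) offers fixed pay and a share of output. The agent accepts if the offer meets his \emph{reference value}, an exponentially weighted average of his realized net payoffs with a floor at zero. Bihary et al.\ interpret this rule as self-respect and propose that it protects the agent's standard of living. They characterize the principal's response, which combines job rationing with volatility transfer, and study numerically how outcomes depend on the speed of averaging. Their analysis concerns one family of rules with one parameter. It leaves open how much self-respect can be worth and which form of it is best.

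We answer both questions for all \emph{scalable} rules. A rule is scalable if a career that the agent accepts remains acceptable when all its payoffs and risks are reduced in the same proportion. The class includes all weighted averages, as well as rules based on past peaks, on quantiles, or on unequal weights for gains and losses. It excludes a fixed positive reservation wage. We keep the hidden-effort environment of \citet{bcks}, with linear spot contracts, myopically chosen effort and quadratic effort cost. The agent enters with no inherited wage demand, and we evaluate both parties' payoffs at the principal's discount rate. There are four results.

First, memory gives the agent nothing that a static attitude to risk could not give him. Every scalable rule has the same outcomes as a memoryless demand for a risk premium. If $S$ is the first-best surplus, the attainable pairs of profit $\hat p$ and utility $\hat u$ are exactly the non-negative pairs with $\hat u\le2(\sqrt{S\hat p}-\hat p)$. Thus the agent can obtain $S/2$ and no more (Proposition~\ref{prop:frontier}).

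Second, the agent need not care about risk to get there. Weighted averages of past payoffs, with the floor at zero, approach the entire Pareto frontier (Proposition~\ref{prop:average}). This is the hardest result. The weights we construct are non-monotone, the state of the principal's problem is a whole path, and she may adapt employment and volatility to every detail of that path.

Third, suppose that the rule is fixed when $S$ is known only up to a factor $H$. The best share that a scalable rule guarantees is exactly $1/(1+\sqrt{1+\log^2H})$, while no rule of any kind guarantees more than $1/(1+\log H)$ (Proposition~\ref{prop:robust}). A fixed wage anchor can nearly double the payoff of an informed worker, but it adds almost nothing for a poorly informed one.

Fourth, we evaluate exponential averaging explicitly in the limit of a patient principal, with output shares capped at one. Whatever his speed of averaging, the agent then receives less than $S/4$ (Proposition~\ref{prop:exp}). Changing only the weights in the average can therefore more than double his best payoff.

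The paper draws on several strands of work. Backward-looking standards appear in habit formation \citep{pollak} and in job search \citep{dellavigna}. \citet{guruganesh} and \citet{linchen} study a principal who exploits an agent's no-regret choice of actions, whereas we optimize over the rule that governs participation. Describing an adaptive rule by the menu it leaves to a far-sighted opponent is the idea behind the taxation principle \citep{rochet} and the menus of \citet{acs}. Scalability is a star-shapedness condition of the kind used for risk measures by \citet{castagnoli}. The benchmark $1/(1+\log H)$ and the equal-revenue argument behind it come from \citet{eren}; see \citet{bhm} for ratio guarantees in nonlinear pricing. The extreme-value estimate behind Proposition~\ref{prop:average} is related in spirit to lower bounds for online balancing \citep{spencer} and for adaptive routing of noise \citep{collina}. Its proof uses the standard truncated second-moment method, as in \citet{berestycki}.

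\section{Model setup}

Let $B$ be a standard Brownian motion, and let $\chi_t\in\{0,1\}$ indicate employment. Output follows $dX_t=\chi_t(a_t\,dt+\sigma\,dB_t)$ with $\sigma>0$. An employed agent receives fixed pay and a share $s_t\in[0,\os]$ of output, where $1\le\os<\infty$. Effort costs $\alpha a_t^2/2$. The agent maximizes his instantaneous expected payoff, so $a_t=s_t/\alpha$. The expected flow of surplus is then $S\Phi(s_t)$, where
\begin{align*}
S=\frac1{2\alpha},\qquad \Phi(s)=2s-s^2 .
\end{align*}
Fixed pay may have either sign, so the principal in effect chooses the agent's expected net payoff $u_t$. We set $s_t=u_t=0$ when $\chi_t=0$. The agent's accumulated net payoff is
\begin{align*}
U_t=\int_0^t u_z\,dz+\sigma\int_0^t s_z\,dB_z .
\end{align*}

A \emph{rule} specifies a reference value $R_t=\mathcal R_t(U,s,\chi)\in[0,\infty]$. It may depend on the paths up to time $t$, including the share currently offered. A \emph{strategy} is a progressively measurable triple $(\chi,s,u)$, with $u$ locally integrable, on some filtered probability space carrying $B$. In particular, the principal may randomize. The strategy is \emph{accepted} if, almost surely, $u_t\ge R_t$ for almost every $t$ with $\chi_t=1$. The principal knows the rule and can always withhold employment. The rule is \emph{scalable} if
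\begin{align}\label{eq:scalable}
\mathcal R_t(\lambda U,\lambda s,\chi)\le\lambda\,\mathcal R_t(U,s,\chi)\qquad\text{for all }\lambda\in(0,1).
\end{align}
No continuity, stationarity or Markov property is required.

Two families of scalable rules are central. A \emph{kernel} is a right-continuous probability density $K$ on $[0,\infty)$, of locally bounded variation, with $K(0)>0$. Its \emph{weighted-average rule} is
\begin{align}\label{eq:average}
R_t=\int_0^tK(t-z)\,(dU_z+dL_z)\ge0 ,
\end{align}
where $L$ is continuous and non-decreasing, starts at zero, and increases only when $R=0$. The process $L$ enforces the floor: the agent disregards just enough of his losses to keep his average non-negative. Lemma~\ref{lem:well} in the Appendix shows that this rule is well defined and scalable. For $K(t)=\kappa e^{-\kappa t}$ it becomes
\begin{align}\label{eq:exp}
dR_t=\kappa(u_t-R_t)\,dt+\kappa\sigma s_t\,dB_t+\kappa\,dL_t,\qquad R_0=0,
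\end{align}
which is the reflected reference value of \citet{bcks}, started at its floor.

A \emph{premium schedule} is a lower semicontinuous function $T:[0,\os]\to[0,\infty]$ with $T(0)=0$ and $T(\lambda s)\le\lambda T(s)$ for $\lambda\in(0,1)$. Its \emph{memoryless rule} is $R_t=T(s_t)$. Since $\sigma s_t$ is the volatility of the agent's income, this rule demands a risk premium. A quadratic $T$ is a mean-variance criterion for participation, and a linear $T$ is a minimum Sharpe ratio.

For a discount rate $\rho>0$, write
\begin{align*}
\av{f}=E\int_0^\infty\rho e^{-\rho t}f_t\,dt .
\end{align*}
This is an expectation under a probability measure on times and sample points. A strategy gives the agent utility $\hat u=\av u$ and the principal profit $\hat p=S\av{\Phi(s)}-\av u$. We discard strategies with $\av u=\infty$. The principal's value $V$ is the supremum of $\hat p$ over accepted strategies, and $0\le V\le S$. An \emph{outcome} of the rule is a limit of pairs $(\hat p,\hat u)$ along accepted strategies with $\hat p\to V$. Every rule has an outcome, and the payoffs of any optimal strategy form one.

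\section{The value of self-respect}

We first find what scalable rules can achieve. We then show that weighted averages come arbitrarily close to the best of these outcomes. All propositions are proved in the Appendix.

\subsection{Scalable rules}

\begin{proposition}\label{prop:frontier}
Fix $\rho$, $\sigma$ and $\os$.
\begin{enumerate}
\item[(i)] For every scalable rule there is a premium schedule $T$, independent of $S$, such that for every $S>0$ the rule has the same outcomes as the memoryless rule $R_t=T(s_t)$. These are the pairs $(S\Phi(x)-T(x),\,T(x))$ for which $x$ maximizes $S\Phi-T$ on $[0,1]$.
\item[(ii)] A pair $(\hat p,\hat u)$ is an outcome of some scalable rule if and only if
\begin{align}\label{eq:frontier}
\hat p\ge0\qquad\text{and}\qquad0\le\hat u\le2\Big(\sqrt{S\hat p}-\hat p\Big).
\end{align}
Each such pair is the unique outcome of a memoryless rule. In particular, the largest attainable utility is $S/2$, and it requires $\hat p=S/4$.
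\end{enumerate}
\end{proposition}

The principal can always offer the same career on a smaller scale. Doing so lowers the agent's utility in proportion, and its only cost to her is weaker incentives. The agent therefore cannot obtain more than the marginal value of the incentives he carries. He is a monopolist who sells risk bearing and cannot charge an entry fee. His best rule is $R_t=Ss_t$, against which the principal chooses the share $1/2$. The agent takes half of $S$, the principal takes a quarter, and a quarter is lost.

\begin{remark}
The same argument covers other technologies. Suppose that employment at share $s$ creates a surplus $\Sigma(s)$ that is continuous on $[0,\os]$ and continuously differentiable on $(0,\os]$, with $s\Sigma'(s)\le\Pi$ for some $\Pi\ge0$. Scaling by $\lambda$ saves $(1-\lambda)\hat u$ and loses at most $\Pi\log(1/\lambda)$. Letting $\lambda\uparrow1$ gives $\hat u\le\Pi$ in every outcome. With observable effort $\Sigma$ is constant, so every scalable rule yields zero.
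\end{remark}

\begin{remark}
A patient principal can wait out an inherited wage demand. Suppose that for each $\lambda\in(0,1)$ there is a $t_\lambda<\infty$ such that every accepted strategy, scaled by $\lambda$ and preceded by an idle spell of length $t_\lambda$, is accepted. For \eqref{eq:exp} started at any $R_0>0$, this holds with $t_\lambda=\kappa^{-1}\log(1/\lambda)$. The right side of \eqref{eq:compare} in the Appendix is then multiplied by $e^{-\rho t_\lambda}$. Letting $\rho\downarrow0$ and then $\lambda\uparrow1$ shows that all limit points of outcomes satisfy \eqref{eq:frontier}.
\end{remark}

\subsection{Weighted averages}

The Pareto frontier of \eqref{eq:frontier} consists of the pairs $(Sx^2,\,2Sx(1-x))$ with $x\in[1/2,1]$. The memoryless rules that attain it respond directly to risk. An agent who follows \eqref{eq:average} only averages what he has received. Nevertheless, he can do almost as well.

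\begin{proposition}\label{prop:average}
Fix $S$, $\sigma$, $\os$ and $s_*\in[1/2,1)$. There is a sequence of kernels, independent of $\rho$, such that all outcomes of their weighted-average rules converge to
\begin{align*}
(\hat p,\hat u)=\big(Ss_*^2,\;2Ss_*(1-s_*)\big).
\end{align*}
The convergence is uniform in $\rho\in(0,\rho_0]$ for every $\rho_0<\infty$. In particular, at every discount rate the supremum of the agent's utility over weighted-average rules is $S/2$.
\end{proposition}

The kernels put almost all their weight on a slow exponential average. The rest is spread over a pseudo-random collection of very short intervals in the recent past. This fast part makes the reference value flicker. The flicker is negligible at a typical instant, but its lowest point over a short window is not, and the depth of that point is proportional to the output share. Each time the flicker reaches the floor, the agent disregards a loss. The slow average rises until it just covers the dips. The agent thus behaves as if he charged a constant price per unit of risk.

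The difficulty is that the principal sees the dips forming and could suspend volatility just before each one. The pseudo-random pattern defeats this response. Each instant of work feeds many nearly unrelated future dips, so she cannot reduce them all without reducing her overall use of incentives. She could also offer part-time work, which dilutes the flicker. The condition $s_*\ge1/2$ makes that unprofitable.

\section{Guarantees when the surplus is unknown}

An agent who knows $S$ and can commit to a fixed reservation wage just below it obtains nearly everything. A standard of self-respect, however, is usually formed before the job is known. Fix $S_0>0$ and $H\ge1$, and keep $\rho$, $\sigma$ and $\os$ fixed. The \emph{guarantee} of a rule is the infimum of $\hat u/S$ over all $S\in[S_0,HS_0]$ and all outcomes at $S$. The principal knows $S$.

\begin{proposition}\label{prop:robust}
The largest guarantee of a scalable rule is
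\begin{align*}
\Gamma=\frac1{1+\sqrt{1+\log^2H}}\,.
\end{align*}
With $x_\pm=(1\pm\sqrt{1-2\Gamma})/2$, it is attained by the memoryless rule with schedule
\begin{align}\label{eq:tariff}
T(s)=\begin{cases}
\Gamma S_0\,s/x_-, & s\le x_-,\\
\Gamma S_0\exp\big((\Phi(s)-\Phi(x_-))/\Gamma\big), & x_-<s\le x_+,\\
\infty, & s>x_+ .
\end{cases}
\end{align}
No rule, scalable or not, has a guarantee above $1/(1+\log H)$.
\end{proposition}

At $H=1$ the two bounds are $1/2$ and $1$. At $H=10$ they are about $0.285$ and $0.303$, and at $H=100$ they are about $0.175$ and $0.178$. Their ratio tends to one, so scalability costs little when the agent knows little about the job.

\section{Exponential memory and the agent's sensitivity}

We now return to the rule \eqref{eq:exp}, whose parameter $\kappa$ measures the agent's sensitivity to recent payoffs. We set $\os=1$, as in the numerical work of \citet{bcks}. For $g\in(0,1)$, define $d>0$ and $b$ by
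\begin{align}\label{eq:db}
\tfrac32d^2+(1-g)d=-\log g-(1-g),\qquad b=1-g+d .
\end{align}

\begin{proposition}\label{prop:exp}
Let $\os=1$ and $\beta=\kappa\sigma^2/(2S^2)$. There is a unique $g\in(0,1)$ with $db^2/g=\beta$. As $\rho\downarrow0$, all outcomes of the rule \eqref{eq:exp} converge to
\begin{align*}
\hat p=Sg,\qquad \hat u=S\,\frac{2gdb}{b+d^2}<\frac S4 .
\end{align*}
The limiting profit decreases strictly from $S$ to $0$ as $\kappa$ runs from $0$ to $\infty$. The limiting utility tends to zero at both ends.
\end{proposition}

Numerical evaluation of the formula gives a largest utility of about $0.22\,S$, compared with the supremum $S/2$ in Proposition~\ref{prop:average}.

\citet{bcks} find numerically that profit first rises and then falls with $\kappa$. They evaluate the policy of an impatient principal by its stationary averages. Proposition~\ref{prop:exp} shows that the value of a patient principal has no rising branch, and that it is the agent who prefers an intermediate sensitivity. The two findings use different criteria. Our bounds weight time in the same way for both parties and make no claim about stationary averages under an impatient principal.

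\section{Conclusion}

With hidden effort, quadratic effort cost, common discounting and no inherited wage demand, scalable self-respect is worth at most half of the first-best surplus. The bound is attained by a linear price of risk and approached by weighted averages of past payoffs. The agent's rent comes entirely from the principal's need to provide incentives, and his memory matters only through the price of risk that it implies.

The averages that approach the frontier have irregular weights, tuned to the ratio $\sigma/S$. They show what averaging permits, and we do not propose them as a description of human memory. The best share attainable with decreasing weights remains open.

\begin{thebibliography}{99}
\small
\bibitem[Arunachaleswaran et al.(2024)]{acs} E.~R. Arunachaleswaran, N. Collina, and J. Schneider. Pareto-optimal algorithms for learning in games. \emph{ACM Conference on Economics and Computation}, 2024.
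\bibitem[Berestycki(2017)]{berestycki} N. Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electronic Communications in Probability}, 22, 2017.
\bibitem[Bergemann et al.(2023)]{bhm} D. Bergemann, T. Heumann, and S. Morris. The optimality of constant mark-up pricing. arXiv:2301.13827, 2023.
\bibitem[Bihary et al.(2019)]{bcks} Z. Bihary, P. Cs\'oka, P. Ker\'enyi, and A. Szimayer. Self-respecting worker in the precarious gig economy: A dynamic principal-agent model. arXiv:1902.10021, 2019, revised version.
\bibitem[Castagnoli et al.(2022)]{castagnoli} E. Castagnoli, G. Cattelan, F. Maccheroni, C. Tebaldi, and R. Wang. Star-shaped risk measures. \emph{Operations Research}, 70, 2022.
\bibitem[Collina et al.(2026)]{collina} N. Collina, J. Lu, G. Noarov, and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem[DellaVigna et al.(2017)]{dellavigna} S. DellaVigna, A. Lindner, B. Reizer, and J.~F. Schmieder. Reference-dependent job search: Evidence from Hungary. \emph{Quarterly Journal of Economics}, 132, 2017.
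\bibitem[Eren and Maglaras(2010)]{eren} S.~S. Eren and C. Maglaras. Monopoly pricing with limited demand information. \emph{Journal of Revenue and Pricing Management}, 9, 2010.
\bibitem[Guruganesh et al.(2024)]{guruganesh} G. Guruganesh, Y. Kolumbus, J. Schneider, I. Talgam-Cohen, E.-V. Vlatakis-Gkaragkounis, J.~R. Wang, and S.~M. Weinberg. Contracting with a learning agent. arXiv:2401.16198, 2024.
\bibitem[Harrison and Lemoine(1981)]{hl} J.~M. Harrison and A.~J. Lemoine. Sticky Brownian motion as the limit of storage processes. \emph{Journal of Applied Probability}, 18, 1981.
\bibitem[Holmstr\"om and Milgrom(1987)]{hm} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55, 1987.
\bibitem[Karatzas and Shreve(1991)]{ks} I. Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.
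\bibitem[Lin and Chen(2024)]{linchen} T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.
\bibitem[McDiarmid(1989)]{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem[Pollak(1970)]{pollak} R.~A. Pollak. Habit formation and dynamic demand functions. \emph{Journal of Political Economy}, 78, 1970.
\bibitem[Rochet(1985)]{rochet} J.-C. Rochet. The taxation principle and multi-time Hamilton--Jacobi equations. \emph{Journal of Mathematical Economics}, 14, 1985.
\bibitem[Sannikov(2008)]{sannikov} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Review of Economic Studies}, 75, 2008.
\bibitem[Spencer(1994)]{spencer} J. Spencer. \emph{Ten Lectures on the Probabilistic Method}. SIAM, second edition, 1994.
\end{thebibliography}

\appendix
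\section*{Appendix}

We first check that weighted-average rules are well defined, also when the principal pays exactly the reference value.

\begin{lemma}\label{lem:well}
Let $K$ be a kernel, let $Y$ be continuous with $Y_0=0$, and let $c:[0,\infty)\to[0,1]$ be measurable. There is a unique continuous pair $(R,L)$ satisfying \eqref{eq:average} with $U_t=Y_t+\int_0^tc_zR_z\,dz$. It is non-anticipative in $(Y,c)$ and positively homogeneous in $Y$.
\end{lemma}

\begin{proof}
Put $Z=U+L$ and $(\Theta Z)_t=K(0)^{-1}\int_{(0,t]}Z_{t-z}\,dK(z)$. Integration by parts gives \eqref{eq:average} the pathwise meaning $R=K(0)(Z+\Theta Z)$. By Skorokhod's lemma \citep[Lemma 3.6.14]{ks}, the unique regulator at zero of a continuous path $f$ with $f_0=0$ is $\sup_{z\le t}f_z^-$. The problem is therefore the fixed-point equation
\begin{align*}
Z_t=U_t+\sup_{z\le t}(U+\Theta Z)_z^-,\qquad U_t=Y_t+K(0)\int_0^tc_z(Z+\Theta Z)_z\,dz .
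\end{align*}
If $Z$ and $Z'$ agree on $[0,t_0]$, then in the supremum norm on $[0,t_0+h]$,
\begin{align*}
\|\Theta Z-\Theta Z'\|\le K(0)^{-1}\,|dK|((0,h])\,\|Z-Z'\| .
\end{align*}
The factor tends to zero with $h$. So, for some $h$ independent of $t_0$, the map is a contraction on continuous extensions of a solution from $[0,t_0]$ to $[0,t_0+h]$. Iteration gives existence, uniqueness and non-anticipativity. Homogeneity follows from uniqueness.
\end{proof}

\subsection*{Scalable rules and guarantees}

For any rule, let $\mathcal C$ be the closure of the set of pairs $(\av{\Phi(s)},\av u)$ generated by accepted strategies. It does not depend on $S$, contains $(0,0)$, and is convex because the principal may randomize at time zero. Its first coordinate is bounded and at most one, and its second is non-negative. The outcomes are the pairs $(Sy-u,u)$ for which $(y,u)$ maximizes $Sy-u$ on $\mathcal C$. Put
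\begin{align}\label{eq:v}
v(\mu)=\max_{(y,u)\in\mathcal C}(y-\mu u),\qquad\mu>0 .
\end{align}
Then $v$ is convex, $v(1/S)=V/S$, and $-\hat u$ is a subgradient of $v$ at $1/S$ in every outcome.

\begin{proof}[Proof of Proposition~\ref{prop:frontier}]
Consider first a memoryless rule with any premium schedule $T$. Let $X^*$ be the non-empty compact set of maximizers of the upper semicontinuous function $S\Phi-T$. Every accepted strategy has $u\ge T(s)$, and constant strategies with $s\in X^*$ and $u=T(s)$ are optimal. Along any maximizing sequence, the distance from $s$ to $X^*$ tends to zero in discounted measure. Hence the outcomes are exactly the convex combinations of the pairs $(S\Phi(x)-T(x),T(x))$, $x\in X^*$.

(i) Given a scalable rule, define
\begin{align*}
T(x)=\min\{u:(y,u)\in\mathcal C,\ y\ge\Phi(x)\},\qquad x\in[0,1],
\end{align*}
with $\min\emptyset=\infty$, and put $T(x)=\infty$ for $x>1$. Then $T(0)=0$. Also $T$ is lower semicontinuous, because $\mathcal C$ is closed and has bounded first coordinate.

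Suppose that an accepted strategy has $\av{\Phi(s)}=\Phi(x)$ with $x\in[0,1]$, and let $q=\av{s^2}$. By the Cauchy--Schwarz inequality, $\Phi(x)\le2\sqrt q-q=\Phi(\sqrt q)$. Since $\Phi$ is strictly increasing on $[0,1]$, this gives $q\ge x^2$. By \eqref{eq:scalable}, the strategy $(\chi,\lambda s,\lambda u)$ is accepted. Its utility is $\lambda\av u$, and
\begin{align*}
\av{\Phi(\lambda s)}=\lambda\Phi(x)+\lambda(1-\lambda)q\ge\lambda\Phi(x)+\lambda(1-\lambda)x^2=\Phi(\lambda x).
\end{align*}
Passing to the closure yields $T(\lambda x)\le\lambda T(x)$. So $T$ is a premium schedule.

A maximizer $(y,u)$ of $Sy-u$ on $\mathcal C$ has $y\in[0,1]$. Thus $y=\Phi(x)$ and $u\ge T(x)$ for some $x\in[0,1]$. Conversely, each finite $T(x)$ is attained at a point of $\mathcal C$ with $y\ge\Phi(x)$. It follows that $V=\max(S\Phi-T)$ and that the maximizers in $\mathcal C$ are exactly the points $(\Phi(x),T(x))$, $x\in X^*$. They form a convex set, since $\mathcal C$ is convex. By the first paragraph, the memoryless rule has the same outcomes.

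(ii) Take an outcome with maximizer $x$. For $\lambda\in(0,1)$,
\begin{align}\label{eq:compare}
S\Phi(x)-\hat u\ge S\Phi(\lambda x)-\lambda\hat u .
\end{align}
Rearranging, dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives $\hat u\le2Sx(1-x)$. Hence $Sx^2\le\hat p\le S$, and
\begin{align*}
\hat p+\hat u=S\Phi(x)\le S\Phi\big(\sqrt{\hat p/S}\big)=2\sqrt{S\hat p}-\hat p .
\end{align*}
This is \eqref{eq:frontier}. Its upper bound for $\hat u$ has the unique maximum $S/2$, at $\hat p=S/4$.

Conversely, let $(\hat p,\hat u)$ satisfy \eqref{eq:frontier}, and define $x\in[0,1]$ by $S\Phi(x)=\hat p+\hat u$. Reversing the last steps gives $\hat u\le2Sx(1-x)$. Put $T(0)=0$, $T(s)=\hat us/x$ on $(0,x]$, and $T=\infty$ beyond $x$. Then $S\Phi-T$ is strictly increasing on $[0,x]$, so $(\hat p,\hat u)$ is the unique outcome.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
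Let a rule have guarantee $\Gamma'>0$. Put $\mu_0=1/S_0$ and $\mu_1=1/(HS_0)$. The function \eqref{eq:v} satisfies $-v'(\mu)\ge\Gamma'/\mu$ almost everywhere on $[\mu_1,\mu_0]$, so
\begin{align}\label{eq:area}
\Gamma'\log H\le v(\mu_1)-v(\mu_0).
\end{align}
For any rule, $v(\mu_0)\ge0$ and $v(\mu_1)\le1-\Gamma'$. This gives $\Gamma'\le1/(1+\log H)$.

For a scalable rule, \eqref{eq:frontier} gives $\Gamma'\le2(\sqrt v-v)$ at both endpoints. Both values of $\sqrt v$ therefore lie between the numbers $(1\pm\sqrt{1-2\Gamma'})/2$, whose squares differ by $\sqrt{1-2\Gamma'}$. By \eqref{eq:area}, $\Gamma'\log H\le\sqrt{1-2\Gamma'}$. The number $\Gamma$ satisfies this with equality, so $\Gamma'\le\Gamma$.

Now consider \eqref{eq:tariff}. On $(x_-,x_+)$ we have $sT'(s)/T(s)=2s(1-s)/\Gamma\ge1$. Thus $T(s)/s$ is non-decreasing and $T$ is a premium schedule. Since $\Phi(x_+)-\Phi(x_-)=\sqrt{1-2\Gamma}=\Gamma\log H$, the schedule increases from $\Gamma S_0$ to $\Gamma HS_0$ on $[x_-,x_+]$. Let $S\in[S_0,HS_0]$. The derivative of $S\Phi-T$ equals $2S(1-s)-2S_0(1-x_-)>0$ on $(0,x_-)$, and it equals $\Phi'(s)(S-T(s)/\Gamma)$ on $(x_-,x_+)$. The maximizer is therefore unique and satisfies $T(s)=\Gamma S$.
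\end{proof}

\subsection*{Weighted averages}

Dividing all monetary amounts by $S$ replaces $\sigma$ by $\sigma/S$ and preserves \eqref{eq:average}. We may therefore assume $S=1$. Put $\theta=2(1-s_*)\in(0,1]$. The kernels are indexed by a large integer $D$. All limits in this subsection are as $D\to\infty$, and all error terms are uniform over strategies and over $\rho\in(0,\rho_0]$.

\paragraph{The kernels.}
Let $\pi=(\log D)^{-2}$. For $\xi_0,\dots,\xi_{D-1}\in\{0,1\}$, put $n=\sum_j\xi_j$ and $\bar\xi_j=\xi_j-\pi$. Extend both sequences by zero to all other integers. For large $D$ we can choose $\xi$ so that, for every integer $k\ne0$,
\begin{align}\label{eq:pattern}
|n-\pi D|\le D^{2/3},\qquad\Big|\sum_j\bar\xi_j\bar\xi_{j+k}\Big|\le D^{2/3},\qquad\sum_j\xi_j\xi_{j+k}\le2\pi n .
\end{align}
Indeed, draw the $\xi_j$ independently with mean $\pi$. The three sums have means $\pi D$, zero, and at most $\pi^2D$. Each changes by at most $2$ when one coordinate changes. The bounded differences inequality \citep{mcd} says that such a function of $D$ independent variables deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2D)}$. Take $a=D^{2/3}$ and a union bound over $0<|k|<D$.

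Define
\begin{align*}
\delta=D^{-4},\quad\ell=D\delta,\quad\kappa=\frac1{\log D},\quad\omega=\frac{\theta}{\sigma\sqrt{2n\delta\log D}},\quad\varepsilon=\omega n\delta,
\end{align*}
and
\begin{align*}
K(t)=(1-\varepsilon)\kappa e^{-\kappa t}+K^f(t),\qquad K^f=\omega\sum_{j=0}^{D-1}\xi_j\one_{[j\delta,(j+1)\delta)} .
\end{align*}
Since $\omega=O(D^2)$ and $\ell=D^{-3}$,
\begin{align}\label{eq:small}
\varepsilon/\kappa\le\omega\ell/\kappa\to0 .
\end{align}
So $K$ is a kernel for large $D$. Its fast part $K^f$ has mass $\varepsilon$ and vanishes outside $[0,\ell)$.

For an accepted strategy, the process $A_t=\int_0^tu_z\,dz+L_t$ is non-decreasing. We write $R=G+F+\tilde N+N$, where
\begin{align*}
G_t&=(1-\varepsilon)\kappa\int_0^te^{-\kappa(t-z)}dA_z,&F_t&=\int_0^tK^f(t-z)\,dA_z,\\
\tilde N_t&=(1-\varepsilon)\kappa\sigma\int_0^te^{-\kappa(t-z)}s_z\,dB_z,&N_t&=\sigma\int_0^tK^f(t-z)\,s_z\,dB_z .
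\end{align*}
Both $G$ and $F$ are non-negative. The process $N$ is a finite sum of increments of $\omega\sigma\int s\,dB$, so it is continuous. It\^o's isometry, and Doob's inequality for the martingale $e^{\kappa t}\tilde N_t$, give, uniformly in $t$,
\begin{align}\label{eq:noise}
EN_t^2\le\frac{\theta^2\os^2}{2\log D}\to0,\qquad E\sup_{t\le z\le t+\ell}\tilde N_z^2\le2e^{2\kappa\ell}\kappa\sigma^2\os^2\to0 .
\end{align}
Divide time into windows $W_k=((k-1)\ell,k\ell]$, $k\ge1$, and put
\begin{align*}
e_k=\frac1\ell\int_{W_k}\chi_t\,dt,\qquad w_k=\Big(\frac1\ell\int_{W_k}s_t^2\,dt\Big)^{1/2}.
\end{align*}
We also regard $e$ and $w$ as processes that are constant on each window. Although $N$ is small at any fixed time, no adaptive choice of shares prevents it from dipping to about $-\theta w_k$.

\begin{lemma}\label{lem:dip}
Uniformly over $k\ge1$ and progressively measurable $s$ with values in $[0,\os]$,
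\begin{align*}
E\Big(\theta w_k+\min_{k\ell\le t\le(k+1)\ell}N_t\Big)^+\to0 .
\end{align*}
\end{lemma}

\begin{proof}
Let $I_l=((l-1)\delta,l\delta]$ and $h=\lfloor D/\log D\rfloor$. For the $h$ indices $i=kD,\dots,kD+h-1$, put
\begin{align*}
C_i=\bigcup_{j:\,\xi_j=1}I_{i-j},\qquad Y_i=-\frac1{\sqrt{n\delta}}\int_{C_i}s\,dB,\qquad Q_i=\frac1{n\delta}\int_{C_i}s^2\,dt\le\os^2 .
\end{align*}
Then $N_{i\delta}=-\theta Y_i/\sqrt{2\log D}$. Fix $\eta\in(0,1)$ and $b\in(0,\os]$.

\emph{Step 1: few indices have small quadratic variation.} We claim that, for large $D$, on every path with $w_k\ge b+\eta$, the number $m$ of indices with $Q_i<b^2$ satisfies
\begin{align}\label{eq:few}
m\le16\,\os^4\eta^{-4}(\log D)^4 .
\end{align}
Let $q_l=\delta^{-1}\int_{I_l}s^2dt$. The intervals $I_{i-D+1},\dots,I_i$ include all but at most $h$ of those in $W_k$. Hence
\begin{align*}
nQ_i\ge\pi(Dw_k^2-h\os^2)+\sum_l\bar\xi_{i-l}\,q_l .
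\end{align*}
If $Q_i<b^2$, the first bound in \eqref{eq:pattern} shows that the last sum is at most $-\pi D\eta^2/2$ for large $D$. Add these inequalities over the $m$ indices. At most $2D$ values of $l$ are involved, and $q_l\le\os^2$. The Cauchy--Schwarz inequality and the second bound in \eqref{eq:pattern} give
\begin{align*}
\tfrac14m^2\pi^2D^2\eta^4\le2D\os^4\,\big(mD+m^2D^{2/3}\big).
\end{align*}
For large $D$, the term in $m^2$ on the right is at most half of the left side. This proves \eqref{eq:few}.

\emph{Step 2: many indices have a large deviation.} View $Y_i$ as the terminal value of a continuous martingale, and stop that martingale when its quadratic variation reaches $b^2$. Call the stopped value $\tilde Y_i$. Its quadratic variation is $\tilde Q_i=\min(Q_i,b^2)$. Put
\begin{align*}
\nu&=\frac{(1-\eta)\sqrt{2\log D}}b,\qquad a=(\log D)^{1/4},\qquad Z_i=\exp\big(\nu\tilde Y_i-\tfrac12\nu^2\tilde Q_i\big),\\
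\mathcal E_i&=\big\{|\tilde Y_i-\nu\tilde Q_i|\le a,\ |Y_i-\tilde Y_i|\le a\big\}.
\end{align*}
The quadratic variations are bounded, so $EZ_i=1$. Under the measure with density $Z_i$, Girsanov's theorem shows that $\tilde Y_i-\nu\tilde Q_i$ and $Y_i-\tilde Y_i$ are terminal values of martingales that start at zero and have quadratic variation at most $\os^2$. By Chebyshev's inequality,
\begin{align*}
1-2\os^2/a^2\le E[Z_i\one_{\mathcal E_i}]\le1 .
\end{align*}
On $\mathcal E_i$, for large $D$,
\begin{align}\label{eq:cap}
Z_i\le\exp\big(\tfrac12\nu^2b^2+\nu a\big)=D^{(1-\eta)^2+o(1)}\le D^{1-\eta}.
\end{align}
For $i\ne i'$, the third bound in \eqref{eq:pattern} shows that the two stopped martingales have covariation at most $2\pi\os^2$. The product $Z_iZ_{i'}$ is a stochastic exponential of mean one, multiplied by the exponential of $\nu^2$ times this covariation. Thus $E[Z_iZ_{i'}]\le\exp(2\pi\os^2\nu^2)=1+o(1)$.

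The average $\bar Z=h^{-1}\sum_iZ_i\one_{\mathcal E_i}$ therefore has mean $1-o(1)$ and second moment at most $D^{1-\eta}/h+1+o(1)=1+o(1)$. So $P(\bar Z\ge1/2)\to1$. When $\bar Z\ge1/2$, \eqref{eq:cap} implies that at least $hD^{\eta-1}/2$ of the events $\mathcal E_i$ occur.

\emph{Step 3: combining the counts.} For large $D$, the last number exceeds the bound \eqref{eq:few}. Outside an event of probability $o(1)$, the inequality $w_k\ge b+\eta$ thus implies that $\mathcal E_i$ occurs for some $i$ with $Q_i\ge b^2$. For that index,
\begin{align*}
Y_i\ge\nu b^2-2a=(1-\eta)b\sqrt{2\log D}-2a .
\end{align*}
Apply this to the finitely many positive multiples $b$ of $\eta$ that do not exceed $\os$. Outside an event of probability $o(1)$, if $w_k\ge2\eta$ then
\begin{align*}
w_k-\frac{\max_iY_i}{\sqrt{2\log D}}\le(2+\os)\eta+o(1).
\end{align*}
On the exceptional event, and when $w_k<2\eta$, bound the left side by $w_k+|Y_{kD}|/\sqrt{2\log D}$. Since $w_k\le\os$ and $E|Y_{kD}|\le\os$, the expected positive part of the left side is at most $(2+\os)\eta+o(1)$. As $\eta$ is arbitrary, the lemma follows.
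\end{proof}

The floor turns these dips into a wage demand.

\begin{lemma}\label{lem:demand}
Uniformly over accepted strategies, $\av{(\theta w-R)^+}\to0$.
\end{lemma}

\begin{proof}
Put $G^k=G_{(k-1)\ell}$ and $\Delta_k=A_{(k+1)\ell}-A_{(k-1)\ell}$. For $t\in[k\ell,(k+1)\ell]$,
\begin{align*}
0\le R_t\le G^k+(\kappa+\omega)\Delta_k+\tilde N_t+N_t .
\end{align*}
Choose $t$ to minimize $N_t$. Since $\theta w_k\le\os$, Lemma~\ref{lem:dip} and \eqref{eq:noise} give
\begin{align}\label{eq:short}
(\theta w_k-G^k)^+\le\zeta_k+\min\{\os,(\kappa+\omega)\Delta_k\}\,\one_{\{G^k\le\os\}},
\end{align}
where $\zeta_k\ge0$ and $\sup_kE\zeta_k\to0$.

Consider the $1/\ell$ windows in $(j,j+1]$, for an integer $j\ge0$. If none has $G^k\le\os$, the last term of \eqref{eq:short} vanishes for all of them. Otherwise let $k^*$ be the last one that does. By the definition of $G$,
\begin{align*}
A_{(k^*-1)\ell}-A_j\le\frac{\os e^\kappa}{(1-\varepsilon)\kappa}.
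\end{align*}
The sum of $\Delta_k$ over these windows with $k\le k^*-2$ is at most twice this amount. For $k^*-1$ and $k^*$ we use the bound $\os$. So the last terms of \eqref{eq:short}, summed over the windows and multiplied by $\ell$, are at most
\begin{align*}
2\os\ell+\frac{2\os e^\kappa(\kappa+\omega)\ell}{(1-\varepsilon)\kappa},
\end{align*}
which tends to zero by \eqref{eq:small}.

For $t\in W_k$ we have $R_t\ge e^{-\kappa\ell}G^k-|\tilde N_t|-|N_t|$, and hence
\begin{align*}
(\theta w_k-R_t)^+\le(\theta w_k-G^k)^++\kappa\ell\os+|\tilde N_t|+|N_t| .
\end{align*}
Together with \eqref{eq:noise}, this shows that $\sup_jE\int_j^{j+1}(\theta w-R)^+dt\to0$. Finally, $\sum_{j\ge0}\rho e^{-\rho j}\le1+\rho_0$.
\end{proof}

Next we show that the principal need not pay more than this demand.

\begin{lemma}\label{lem:strategy}
The principal's value satisfies $V\ge s_*^2-o(1)$.
\end{lemma}

\begin{proof}
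Fix $\eta>0$ and an integer $J\ge1/\eta$, and put $r_*=\theta s_*+\eta$. Divide time into cycles of length $(J+1)\ell$.

\emph{Step 1: an alarm that rarely sounds.} In the cycle starting at $t_0$, define
\begin{align*}
N(t,z)=\sigma s_*\int_{t_0}^zK^f(t-z')\,dB_{z'},\qquad t\in[t_0,t_0+(J+1)\ell],\quad z\in[t_0,t_0+J\ell].
\end{align*}
This is a finite linear combination of Brownian increments and is jointly continuous. The \emph{alarm} sounds at the first $z$ with $\min_tN(t,z)=-r_*$. We show that it sounds with probability $o(1)$.

A continuous martingale that starts at zero and has quadratic variation at most $q$ reaches $\pm a$ with probability at most $2e^{-a^2/(2q)}$. The martingale $N(t,\cdot)$ has quadratic variation at most $\theta^2s_*^2/(2\log D)$. If $|t-t'|=2^{-m}\delta$, the two translates of $K^f$ differ on a set of length at most $2n2^{-m}\delta$. So $N(t,\cdot)-N(t',\cdot)$ has quadratic variation at most $2^{-m}/\log D$.

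Fix $m_0\ge4$ with $\sum_{m>m_0}2^{-m/4}<\eta/2$. The grid of mesh $2^{-m_0}\delta$ has $O(D)$ points $t$ in the cycle. At each of them, $\sup_z|N(t,z)|\ge\theta s_*+\eta/2$ has probability at most $2D^{-(1+\eta/(2\theta s_*))^2}=o(1/D)$. For $m>m_0$, consider neighbors $t,t'$ in the grid of mesh $2^{-m}\delta$. The probability that $\sup_z|N(t,z)-N(t',z)|\ge2^{-m/4}$ for some such $m$ and pair is at most
\begin{align*}
\sum_{m>m_0}2(J+1)\,2^m\,D^{\,1-2^{m/2}/2}\to0 .
\end{align*}
Outside these events, dyadic approximation of $t$ gives $\sup_{t,z}|N(t,z)|<r_*$.

\emph{Step 2: the strategy.} Let $M=G+\tilde N$. In each cycle the principal employs the agent with $s=s_*$ and $u=R$ until the first of three events: the alarm sounds, $M$ reaches $r_*+\eta$, or time reaches $t_0+J\ell$. Call this stopping time $\tau$. She leaves him idle for the rest of the cycle. Lemma~\ref{lem:well} defines this accepted strategy cycle by cycle.

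Earlier work ended by $t_0-\ell$, so throughout the cycle $N_t=N(t,\tau)\ge-r_*$. Since $R=M+F+N$ and $F\ge0$, the process $L$ increases only when $M\le r_*$. Moreover,
\begin{align*}
dM=\kappa\big[(1-\varepsilon)(\chi R\,dt+\sigma s\,dB+dL)-M\,dt\big].
\end{align*}
Thus $M$ decreases whenever the agent is idle and $M>r_*$. Consequently $M\le r_*+\eta$ at all times, and $EG_t=EM_t\le r_*+\eta$. By Tonelli's theorem and \eqref{eq:small},
\begin{align*}
\av F\le\varepsilon\,E\int_0^\infty\rho e^{-\rho t}dA_t=\frac{\varepsilon(\rho+\kappa)}{(1-\varepsilon)\kappa}\av G\to0 .
\end{align*}
With \eqref{eq:noise}, this gives $\hat u=\av{\chi R}\le\theta s_*+2\eta+o(1)$.

\emph{Step 3: idle time.} Apply It\^o's formula to $\varphi(M)=\frac12((M-r_*)^+)^2$. This process is bounded and starts at zero, the function $\varphi$ has a Lipschitz derivative, and the $dL$ term vanishes. Using $(1-\varepsilon)\chi R-M\le F+|N|-(1-\chi)M$, we obtain
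\begin{align*}
0\le\rho\av{\varphi(M)}\le\kappa\eta\av{F+|N|}-\kappa\av{(1-\chi)M(M-r_*)^+}+\tfrac12\kappa^2\sigma^2 .
\end{align*}
Dividing by $\kappa$ shows that $\av{(1-\chi)M(M-r_*)^+}\to0$.

If work stops because $M=r_*+\eta$, then for large $D$ we have $M\ge(r_*+\eta)e^{-\kappa(J+1)\ell}\ge r_*+\eta/2$ during the rest of the cycle. Such idle time therefore has discounted measure $o(1)$. By Step 1, the same is true of idle time after an alarm. The scheduled rests at the ends of the cycles have discounted measure at most $1/(J+1)<\eta$. Since $\Phi(s_*)-\theta s_*=s_*^2$, we conclude that $\hat p\ge s_*^2-3\eta-o(1)$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Replacing a bounded process by its window averages changes its discounted average by $O(\rho_0\ell)$. By the Cauchy--Schwarz inequality, the average of $s$ on $W_k$ is at most $\sqrt{e_k}\,w_k$. Hence, by Lemma~\ref{lem:demand}, every accepted strategy satisfies
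\begin{align}\label{eq:two}
\hat p+\hat u\le\av{2\sqrt e\,w-w^2}+o(1),\qquad\hat u\ge\av{\chi R}\ge\theta\av{ew}-o(1).
\end{align}
Thus $\hat p\le\av{(2\sqrt e-\theta e)w-w^2}+o(1)$. Because $\theta\le1$, the function $2\sqrt e-\theta e$ is strictly increasing on $[0,1]$, and its value at $e=1$ is $2s_*$. Therefore
\begin{align*}
(2\sqrt e-\theta e)w-w^2\le2s_*w-w^2\le s_*^2,
\end{align*}
and the left side equals $s_*^2$ only at $(e,w)=(1,s_*)$. With Lemma~\ref{lem:strategy}, this proves $V\to s_*^2$.

Now take any discount rates in $(0,\rho_0]$ and any accepted strategies, one for each $D$, with $V-\hat p\to0$. The maximizer above is unique and $[0,1]\times[0,\os]$ is compact, so $(e,w)\to(1,s_*)$ in discounted measure. The two inequalities in \eqref{eq:two} then give
\begin{align*}
\theta s_*-o(1)\le\hat u\le\Phi(s_*)-s_*^2+o(1).
\end{align*}
Both limits equal $2s_*(1-s_*)$. Every outcome is within $1/D$ of the payoff pair of an accepted strategy, so all outcomes converge as claimed. Taking $s_*=1/2$ and using Proposition~\ref{prop:frontier} gives the last assertion.
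\end{proof}

\subsection*{Exponential memory}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
\emph{Step 1: the parameters.} Put $c=1-g$. Differentiating \eqref{eq:db} with respect to $c$ gives $(3d+c)\,d'=c/g-d$. Since $b+2d=3d+c$,
\begin{align}\label{eq:derivative}
\frac{\partial}{\partial c}\log\frac{db^2}g=\frac{c/g-d}{db}+\frac2b+\frac1g=\frac{b+d^2}{gdb}>0 .
\end{align}
As $c$ runs from $0$ to $1$, both $d$ and $db^2/g$ run from $0$ to $\infty$. So $g=g(\beta)$ is well defined, differentiable and strictly decreasing from $1$ to $0$.

\emph{Step 2: a verification inequality.} In this step and the next, normalize $S=1$. For $y>0$, let
\begin{align*}
m(y)=\max_{0<s\le1}\frac{\Phi(s)-y}{s^2}=\begin{cases}1/y-1,&y\le1,\\1-y,&y\ge1.\end{cases}
\end{align*}
This function is decreasing, and the maximum is attained at $s=\min(y,1)$. Define
\begin{align*}
\psi(r)=\frac1\beta\int_0^rm(z+g)\,dz\quad\text{for }r\le b,\qquad\psi(r)=\frac gr\quad\text{for }r>b .
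\end{align*}
We have $m(b+g)=-d$ and, by \eqref{eq:db}, $\int_0^bm(z+g)\,dz=-\log g-c-d^2/2=db$. Since $\beta g=db^2$, the function $\psi$ is continuously differentiable. It is bounded, with bounded derivative. It is also non-negative, because it is concave on $[0,b]$ with $\psi(0)=0<\psi(b)$.

For $r\ge b$ we have $\beta\psi'(r)=-db^2/r^2\ge-d\ge m(r+g)$. For $0<r\le b$, the derivative of $\beta(g/r-\psi(r))$ is $-db^2/r^2-m(r+g)\le0$, and the function vanishes at $b$. Therefore $\beta\psi'(r)\ge m(r+g)$ and $r\psi(r)\le g$ for all $r\ge0$. It follows that
\begin{align}\label{eq:hjb}
\Phi(s)-u\le g+(u-r)\psi(r)+\beta s^2\psi'(r)
\end{align}
both in employment, where $u\ge r$, and in idleness, where $s=u=0$. Equality holds for $r<b$ with $u=r$ and $s=\min(r+g,1)$, and for $r=b$ in idleness.

\emph{Step 3: the limiting value.} Let $\Psi(r)=\kappa^{-1}\int_0^r\psi(z)\,dz$ and $f(r)=\sqrt{1+r^2}$. Both have bounded first and second derivatives and zero slope at the origin, so the reflection term drops out of It\^o's formula for \eqref{eq:exp}. The drift of $f(R)$ is at most $\kappa(u+1+\beta-f(R))$. For an accepted strategy with $\hat u<\infty$, this gives $e^{-\rho t}Ef(R_t)\to0$ and $\av{f(R)}\le\hat u+1+\beta$. It\^o's formula for $\Psi(R)$ and \eqref{eq:hjb} then yield
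\begin{align}\label{eq:verify}
\hat p\le g+\rho\av{\Psi(R)} .
\end{align}
Strategies with $\hat p\ge0$ have $\hat u\le1$, and $\Psi$ is bounded by a multiple of $f$. Hence $V\le g+O(\rho)$.

Equality in \eqref{eq:verify} holds for a threshold strategy of the kind found by \citet{bcks}: $\chi=\one_{\{R<b\}}$, with $u=R$ and $s=\min(R+g,1)$ in employment. It is constructed by the usual time change for sticky reflection \citep{hl}. Take the driftless diffusion with the positive Lipschitz coefficient $\kappa\sigma\min(r+g,1)$, started at $0$ and reflected at $0$ and $b$. Let $\Lambda$ be its regulator at $b$, and change time by the inverse of $t+\Lambda_t/(\kappa b)$. The upper regulator becomes the drift $-\kappa b\one_{\{R=b\}}\,dt$, so the new process solves \eqref{eq:exp} on an extension of the probability space. Since $\Psi\ge0$, we get $V\ge g$. Thus $V\to g$ as $\rho\downarrow0$.

\emph{Step 4: the agent's utility.} In the original units, Step 3 says that the convex functions \eqref{eq:v} converge pointwise to $g(\kappa\sigma^2\mu^2/2)$. The limit is differentiable, so their subgradients converge to its derivative. By \eqref{eq:derivative},
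\begin{align*}
\frac{\hat u}S\to-2\beta g'(\beta)=\frac{2gdb}{b+d^2}<2gd .
\end{align*}
By \eqref{eq:db}, $d^2\le\log(1/g)$. So $gd\to0$ both as $g\to0$ and as $g\to1$.

It remains to show that $d<z/8$, where $z=1/g>1$. By \eqref{eq:db}, this is equivalent to
\begin{align*}
\phi(z)=\frac{3z^2}{128}+\frac{z-1}8+1-\frac1z-\log z>0 .
\end{align*}
We have $64z^2\phi'(z)=(3z-4)(z^2+4z-16)$. The minimum of $\phi$ on $[1,\infty)$ is therefore at $1$ or at $2\sqrt5-2$. The values there are $3/128$ and $0.0176\ldots$, both positive.
\end{proof}

\end{document}
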